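# *Worst-case* capacity of the 1-hidden layer treelike *sign* perceptrons neural networks: a $d^{-1/3}$ law

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many patterns a treelike committee machine (TCM) with $n$ weights and $d$ hidden *sign* perceptrons is guaranteed to memorize, if the data are only known to be in general position. For a single perceptron and for fully connected networks, the answer is proportional to the number of weights. We show that for the TCM it is $n\,d^{-1/3+o(1)}$, so the guaranteed capacity per weight tends to zero as neurons are added. Our upper and lower bounds differ by a factor $O\big((\log\min\{d,n/d\})^{1/3}\big)$. They give $\Theta(n^{2/3})$ when $d$ is proportional to $n$. If any fixed fraction $\varepsilon\in(0,\frac12)$ of errors is tolerated, the capacity is $\Theta(n/d^{1/3})$ in all regimes. Training the output weights in $[1,R]$ changes this to $\Theta\big(n\min\{1,(R^2/d)^{1/3}\}\big)$, and unrestricted output weights restore linear capacity with no errors. The upper bound uses data on which about $d^{2/3}$ neurons produce noise that the network cannot cancel. The lower bounds combine the Borsuk–Ulam theorem with discrepancy rounding.

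**Index Terms: Multi-layer neural networks; Capacity; General position; Borsuk–Ulam theorem; Discrepancy.**

## 1 Introduction

In [18, 19], Stojnic defines the memory capacity of a TCM as the largest sample size at which *every* admissible data set can be memorized. Any one admissible data set then gives an upper bound, and those papers analyze Gaussian data. The resulting bounds grow with $d$, which suggests that adding neurons helps. In [19] they are also extrapolated to $d\sim n$ and compared with the VC bound.

We study the quantity in the definition itself, admitting all data in general position, as Cover [6] does for a single perceptron. Its dependence on $d$ turns out to go the other way. We first fix the model and review what is known.

### 1.1 Network basics (model, formalism, prior work)

Let $d\ge3$, $\delta\ge2$ and $n=d\delta$. A data set consists of patterns $(x_{\mu1},\dots,x_{\mu d})\in(\mathbb R^\delta)^d$ and labels $y_\mu\in\{\pm1\}$, for $\mu\in[m]=\{1,\dots,m\}$. On pattern $\mu$ the network outputs the sign of the vote

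$$
S_\mu=\sum_{j=1}^d a_j\,\mathrm{sign}(w_j\cdot x_{\mu j}),\qquad \|w_j\|_2=1. \tag{1}
$$

The pattern is memorized if $y_\mu S_\mu>0$, and is an error otherwise.

**Structural (network architecture) assumptions:** As in [19], thresholds are zero and hidden weight vectors have unit norm. The TCM of [19] has $a_1=\dots=a_d=1$. We also consider networks of *range* $R\in[1,\infty]$, whose output weights are trained subject to $1\le a_j\le R$. Thus $R=1$ is the TCM. Negative output weights add nothing, since their signs can be absorbed into the $w_j$.

**Technical (data related) assumptions:** The data are in *general position*: for each $j$, any $\delta$ or fewer of the vectors $x_{1j},\dots,x_{mj}$ are linearly independent. This holds almost surely for data with a density. We make no statistical assumption.

**Memory capacity:** Let $\mathcal E_R(m)$ be the smallest fraction of errors achievable with range $R$, maximized over all labeled data sets of size $m$ in general position. Set

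$$
C_{R,\varepsilon}\triangleq\max\{m:\mathcal E_R(m)\le\varepsilon\},\qquad C_R\triangleq C_{R,0}.
$$

The worst-case capacity of the TCM is $C_1$. We measure the sample size by the load $\lambda$, where

$$
\Lambda\triangleq\min\{d,(Rd)^{2/3}\},\qquad \lambda\triangleq\frac{m}{\delta\Lambda},\qquad\text{so that}\qquad \delta\Lambda=n\min\{1,(R^2/d)^{1/3}\}. \tag{2}
$$

The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

**Relevant prior work:**

*Random data.* The counting argument of Mitchison and Durbin [11] bounds the TCM capacity by $O(n\log d)$. For Gaussian data, [18, 19] obtain smaller numerical bounds through plain and partially lifted Random Duality Theory. Replica predictions appear in [2, 7, 12]. Per weight, all of these estimates grow with $d$.

*Data in general position.* A single perceptron realizes the same number of labelings on all such data sets of a given size [6]. For multilayer networks the number can depend on the data, as noted in [11]. With a fully connected first layer, the worst-case capacity is nevertheless of the order of the number of weights. This is due to Baum [3], with upper bounds and refinements by Kowalczyk [9] and Sontag [15], and these works are the closest to ours. Vershynin [21] treats deep networks on separated data. Schmitt [14] studies the VC dimension of nonoverlapping networks, which concerns the most favorable data.

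*Why trees are different.* Baum's construction pairs two neurons that agree on a few chosen patterns and cancel on all others. In a fully connected committee machine with odd $d$, it memorizes $(d-1)(n-1)/2$ patterns. It requires the two neurons to see the same input, which never happens in a tree. The only bounds on $C_1$ that we know beyond those above are elementary. Assigning each pattern to a majority of the neurons memorizes about $2n/d$ patterns, and counting sign changes along a curve gives $C_1\le n$.

**Our contributions:** ***(i)*** We prove

$$
\frac{c\,n}{\big(d\,\ln\min\{d,\delta\}\big)^{1/3}}\ \le\ C_1\ \le\ \frac{K\,n}{d^{1/3}}. \tag{3}
$$

In the worst case, the rule of thumb that a TCM stores $1/d$ as much as its fully connected counterpart is therefore wrong by a power of $d$. For bounded $\delta$, (3) gives $C_1=\Theta(n^{2/3})$. This is the regime $d\sim n$ in which [19] compares the orders $n^{3/2}$ and $n\log n$.

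***(ii)*** When errors are tolerated, we find the order of the capacity with no logarithmic gap, for every $R$. A range of order $\sqrt d$ is necessary and sufficient for linear capacity in this sense.

***(iii)*** For unrestricted output weights, we prove an analogue of Baum's theorem for trees.

**Table 1: Worst-case capacities of 1-hidden layer treelike sign networks**

| Output weights | Errors | Capacity | Reference |
|---|---|---|---|
| equal | none | between $\Omega(n/d)$ and $n$ | elementary |
| equal | none | $n\,d^{-1/3+o(1)}$, see (3) | Theorems 1, 3 |
| equal | fixed $\varepsilon\in(0,\frac12)$ | $\Theta_\varepsilon(n/d^{1/3})$ | Theorems 1, 2 |
| in $[1,R]$ | fixed $\varepsilon\in(0,\frac12)$ | $\Theta_\varepsilon\big(n\min\{1,(R^2/d)^{1/3}\}\big)$ | Theorems 1, 2 |
| unrestricted | none | between $d\lfloor\delta/2\rfloor$ and $n-d+1$ | Theorem 4 |

## 2 Worst-case upper-bound analysis

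Let $\mathcal T_j\subset\{\pm1\}^m$ be the set of output vectors $(\mathrm{sign}(w\cdot x_{\mu j}))_{\mu\in[m]}$ that neuron $j$ can produce without a *tie*, that is, with all $w\cdot x_{\mu j}\ne0$. The following standard fact is used throughout.

**Lemma 1.** (Ties can be broken at will) *Let $u\neq0$. Every $\tau\in\{\pm1\}^m$ that agrees with $\mathrm{sign}(u\cdot x_{\mu j})$ wherever $u\cdot x_{\mu j}\neq0$ belongs to $\mathcal T_j$.*

*Proof.* By general position, fewer than $\delta$ of the $x_{\mu j}$ are orthogonal to $u$, and these are linearly independent. Choose $u'$ with $u'\cdot x_{\mu j}=\tau_\mu$ on them. Then $u+\eta u'$ produces $\tau$ for small $\eta>0$. ∎

Whatever value in $[-1,1]$ is given to $\mathrm{sign}(0)$, breaking each tie towards the label creates no new errors. We may therefore regard a network as a choice of weights $a_j$ and vectors $\tau_j\in\mathcal T_j$, with $S_\mu=\sum_ja_j\tau_{\mu j}$.

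We need two standard estimates. In both, the $\xi_i$ are independent uniform signs, independent of everything else.

* **(A)** If a class $\mathcal F$ of $\pm1$-valued functions on $M$ points has VC dimension at most $\delta$, then $\mathbb E\max_{f\in\mathcal F}\sum_{i\le M}\xi_if(i)\le K\sqrt{M\delta}$ [20, Section 8.3]. By the Efron–Stein inequality this maximum has variance at most $M$. Its second moment is thus at most $KM\delta$.
* **(B)** For independent bounded processes $U_i(\omega)$ and an $\ell$-Lipschitz function $\psi$, symmetrization and contraction [5, Chapter 11] give
$$
\mathbb E\sup_\omega\sum_i\psi(U_i(\omega))\le\sup_\omega\sum_i\mathbb E\,\psi(U_i(\omega))+2\ell\,\mathbb E\sup_\omega\sum_i\xi_iU_i(\omega).
$$

The idea, for $R=1$, is as follows. We give $r$ neurons randomly signed data. When $m\gg r\delta$ they have too few weights to control their own sum, which fluctuates by about $\sqrt r$ between nearby patterns. The other neurons get data on which they can change their outputs fewer than $n$ times in total. Cancelling the fluctuations then requires $m\sqrt r\lesssim n$. The two restrictions meet at $r\approx d^{2/3}$.

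**The data.** Assume $\lambda\ge1$, and put $\kappa=\lambda^{-1/4}$, $r=\lceil\Lambda\rceil\le d$ and $p=\lfloor m/2\rfloor$. Define

$$
x_{\mu j}=\sigma_{\lceil\mu/2\rceil,j}\,(1,\mu,\mu^2,\dots,\mu^{\delta-1}), \tag{4}
$$

where the $\sigma_{ij}$ are independent uniform signs for $j\le r$, and $\sigma_{ij}=1$ for $j>r$. By Vandermonde's determinant, the data are in general position.

A nonzero polynomial of degree less than $\delta$ has at most $\delta-1$ roots. Hence $\tau_{\mu j}=\sigma_{\lceil\mu/2\rceil,j}f_j(\mu)$, where $f_j$ lies in the class $\mathcal F$ of sign sequences with at most $\delta-1$ changes. This class has VC dimension at most $\delta$, and $f_1,\dots,f_d$ have fewer than $n$ changes in total.

For a given network, let
$$G=\{i\le p:S_{2i-1}S_{2i}<0\}$$
be the set of *separated* pairs. Both patterns of a pair carry the same signs $\sigma_{ij}$, so some $f_j$ must change inside each separated pair. Thus $|G|\le n$. If $\Lambda\ge\kappa d$, this already gives

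$$
|G|\le\delta\Lambda/\kappa=m\lambda^{-3/4}. \tag{5}
$$

From now on assume $\Lambda<\kappa d$. Then $\Lambda=(Rd)^{2/3}$, so $R=\Lambda^{3/2}/d$ and

$$
R\le\kappa\sqrt r,\qquad Rn\le\sqrt r\,m/\lambda. \tag{6}
$$

**Successive separated pairs have similar noise.** Put $\alpha=(\sum_{j\le r}a_j^2)^{1/2}\ge\sqrt r$ and $\hat a_j=a_j/\alpha$ for $j\le r$. By (6), $\hat a$ lies in the set $\mathcal A$ of unit vectors of $\mathbb R^r$ with entries in $[0,\kappa]$. Write

$$
S_{2i}=\alpha W_i+T_i,\qquad W_i=\sum_{j\le r}\hat a_j\sigma_{ij}f_j(2i),\qquad T_i=\sum_{j>r}a_jf_j(2i).
$$

Let $i<i'$ be successive elements of $G$, and let $\nu$ be the total number of changes of $f_1,\dots,f_d$ between positions $2i-1$ and $2i'$. Since pair $i$ is separated,
$$|S_{2i}|\le|S_{2i}-S_{2i-1}|\le2R\nu.$$
Similarly, $|S_{2i'}|$ and $|T_i-T_{i'}|$ are at most $2R\nu$. Therefore $|W_i-W_{i'}|\le6R\nu/\sqrt r$.

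Each change is counted for at most two couples $(i,i')$. Summing over couples and using (6) gives

$$
\sum_{(i,i')}|W_i-W_{i'}|\le\frac{12Rn}{\sqrt r}\le\frac{12m}{\lambda}.
$$

So at most $12m\lambda^{-3/4}$ couples have $|W_i-W_{i'}|>\kappa$. For any integer $L\ge1$, at most $m/L$ couples have $i'-i>L$. Let $\psi$ equal $1$ on $[-\kappa,\kappa]$, vanish outside $[-2\kappa,2\kappa]$, and be linear in between. Then every network of range $R$ satisfies

$$
|G|\le1+12m\lambda^{-3/4}+\frac mL+\sum_{l=1}^LY_l,\qquad Y_l\triangleq\sup_{\hat a\in\mathcal A,\ f\in\mathcal F^r}\ \sum_{i=1}^{p-l}\psi(W_i-W_{i+l}). \tag{7}
$$

**Similar noise is rare, for all networks at once.** Fix $\hat a$ and $f$. Then $W_i-W_{i+l}$ has variance $2$ and is a sum of independent symmetric terms bounded by $\kappa$. The Berry–Esseen theorem gives $\mathbb E\,\psi(W_i-W_{i+l})\le K\kappa$.

Split the indices $i\le p-l$ into two classes by the parity of $\lfloor(i-1)/l\rfloor$. Within a class $I$ the sets $\{i,i+l\}$ are disjoint, so the processes $W_i-W_{i+l}$ are independent. Put

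$$
M_j=\max_{f\in\mathcal F}\sum_{i\in I}\xi_i\big(\sigma_{ij}f(2i)-\sigma_{i+l,j}f(2i+2l)\big).
$$

The coefficients in this sum are independent uniform signs attached to distinct points, so (A) gives $\mathbb EM_j^2\le Km\delta$. By Cauchy–Schwarz and $r\le2\Lambda$,

$$
\mathbb E\sup_{\hat a,f}\sum_{i\in I}\xi_i(W_i-W_{i+l})\le\mathbb E\Big(\sum_{j\le r}M_j^2\Big)^{1/2}\le K\sqrt{rm\delta}\le Km\lambda^{-1/2}.
$$

Applying (B) with $\ell=1/\kappa$ to both classes, we obtain

$$
\mathbb EY_l\le Km\kappa+Km\lambda^{-1/2}/\kappa\le Km\lambda^{-1/4}. \tag{8}
$$

These estimates yield the first theorem.

> **Theorem 1.** (Worst-case capacity upper bound) *For all $d,\delta,R,m$ there is a data set in general position on which every network of range $R$ separates at most $Km\lambda^{-1/8}$ of the pairs $(2i-1,2i)$. Consequently,*
> $$\mathcal E_R(m)\ge\frac12-K\lambda^{-1/8},\qquad C_{R,\varepsilon}\le\frac{K\,\delta\Lambda}{(1/2-\varepsilon)^8}\quad\text{for }0\le\varepsilon<\tfrac12 .$$
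> *In particular, $C_1\le Kn/d^{1/3}$.*

*Proof.* The first claim is trivial for $\lambda<1$, and follows from (5) when $\Lambda\ge\kappa d$. Otherwise take $L=\lceil\lambda^{1/8}\rceil$, and fix signs $\sigma$ for which $\sum_{l\le L}Y_l$ is at most its mean. The claim then follows from (7), (8) and $1\le m\lambda^{-1/8}$. With labels $y_\mu=(-1)^\mu$, each of the $p-|G|$ unseparated pairs contains an error. This gives the remaining claims. ∎

The obstruction does not depend on special labels. Once $\lambda$ exceeds an absolute constant, a memorizable labeling gives opposite labels to at most $p/4$ pairs. By Hoeffding's inequality, at most a fraction $e^{-p/8}$ of all labelings do so.

The obstruction also holds on an open set of data. A small perturbation of (4) preserves general position and every element of $\mathcal T_j$. It creates no new elements, because $|\mathcal T_j|$ is fixed by Cover's formula [6]. Requiring the data to be generic in a stronger sense would therefore not change Theorem 1.

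## 3 *Topological* balancing and rounding

We now show that no data set is substantially worse than (4). The argument has four steps.

> **Summary of the method**
>
> 1) *Reserving ties.* Half of each neuron's weights secure its vote on prescribed patterns.
> 2) *Balancing.* The other half offset the remaining votes, with few neurons taken fractionally.
> 3) *Rounding.* The fractional neurons are replaced by actual ones.
> 4) *Removing the last errors.*

Leaving few variables fractional and then rounding them is a classical scheme in discrepancy theory [4, 10, 17]. The usual linear algebra leaves up to $m$ fractional neurons. The main point below is that the Borsuk–Ulam theorem leaves fewer than $2m/\delta$. Using that theorem to balance signs goes back to Hobby and Rice [8] and Alon and West [1]. Forcing many coordinates to attain the maximal norm is a device from the theory of widths [13].

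Replacing $x_{\mu j}$ by $y_\mu x_{\mu j}$, we assume that all labels are $+1$. If $m\le\delta$, every neuron can output $+1$ on all patterns, so we also assume $m>\delta$. Put

$$
\rho=m/\delta>1,\qquad z=\lfloor\delta/2\rfloor\ge\delta/3,\qquad k=\lceil\delta/2\rceil .
$$

**1) *Reserving ties:*** Let $A$ be a set of $N$ neurons. Give each $j\in A$ a set $Z_j\subset[m]$ of $z$ patterns, and let

$$
V_j=\{v\in\mathbb R^\delta:v\cdot x_{\mu j}=0\text{ for all }\mu\in Z_j\},\qquad\dim V_j=k .
$$

By Lemma 1, a slight perturbation of any nonzero $v\in V_j$ votes $+1$ on all of $Z_j$. Unless stated otherwise, we take the $Z_j$ to be consecutive intervals in the cyclic order on $[m]$. Each pattern then belongs to at least $b$ of them, where

$$
b\triangleq\lfloor Nz/m\rfloor\ge\lfloor N/(3\rho)\rfloor. \tag{9}
$$

**2) *Balancing:*** The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^M$ to $\mathbb R^{M'}$ has a zero whenever $M'<M$.

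**Lemma 2.** (Balancing with few fractional neurons) *Let $A$ and $P\subset[m]$ be nonempty, and let the $Z_j$ be arbitrary sets of size $z$. There are $t_j\in[0,1]$, $s_j\in[-1,1]^m$ and $\tau_j^+,\tau_j^-\in\mathcal T_j$, for $j\in A$, such that:*

*(a) $\sum_{j\in A}t_js_{\mu j}\ge0$ for every $\mu\in P$;*

*(b) the set $J=\{j\in A:t_j<1\}$ satisfies $|J|<|P|/k$;*

*(c) $\tau^\pm_{\mu j}\ge\pm s_{\mu j}+\mathbf 1\{\mu\in Z_j\}$ for all $\mu$ and $j$.*

*Proof.* Let $q=\lfloor(|P|-1)/k\rfloor$, so that $q<|P|/k$. We first find $t_j$, $s_j$ and unit vectors $u_j\in V_j$ that satisfy (a), $|J|\le q$, and

$$
s_{\mu j}=\mathrm{sign}(u_j\cdot x_{\mu j})\ \text{ if }u_j\cdot x_{\mu j}\ne0,\qquad s_{\mu j}=0\ \text{ if }\mu\in Z_j. \tag{10}
$$

If $q\ge N$, take all $t_j=0$, any $u_j$, and any $s_j$ obeying (10). Assume therefore that $q<N$, and number the neurons $1,\dots,N$.

For $\eta>0$ and $v=(v_1,\dots,v_N)\in V_1\times\dots\times V_N$, set

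$$
F_\mu(v)=\sum_{j=1}^N\|v_j\|\tanh\Big(\frac{v_j\cdot x_{\mu j}}{\eta\|v_j\|}\Big),
$$

where a term with $v_j=0$ is $0$. Let $h(v)$ be the $(N-q)$-th largest of the norms $\|v_j\|$. Identify each $V_j$ isometrically with $\mathbb R^k$, and set

$$
Q_i(v)=\sum_{j=1}^Nj^{\,i}\,\big(\|v_j\|-h(v)\big)_+\,v_j\in\mathbb R^k,\qquad0\le i\le N-q-2 .
$$

All these maps are continuous and odd. Fix $\mu_0\in P$. The conditions $F_\mu=F_{\mu_0}$ for $\mu\in P\setminus\{\mu_0\}$ and $Q_i=0$ for all $i$ amount to

$$
|P|-1+(N-q-1)k\ \le\ (q+1)k-1+(N-q-1)k\ =\ Nk-1
$$

scalar equations. By the Borsuk–Ulam theorem they have a solution $v\ne0$. Replacing $v$ by $-v$ if necessary, the common value of the $F_\mu(v)$, $\mu\in P$, is nonnegative.

At most $N-q-1$ of the vectors $(\|v_j\|-h(v))_+v_j$ are nonzero. Any $N-q-1$ columns of the Vandermonde matrix $(j^{\,i})$ are linearly independent, so the equations $Q_i=0$ force all these vectors to vanish. Hence $h(v)=\max_j\|v_j\|$, and at least $N-q$ blocks attain the maximum.

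The $F_\mu$ are positively homogeneous, so we may rescale this maximum to $1$. Write $v_j=t_ju_j$ with $t_j\in[0,1]$ and unit vectors $u_j\in V_j$, and put $s_{\mu j}=\tanh(u_j\cdot x_{\mu j}/\eta)$. Then (a) holds, and at least $N-q$ of the $t_j$ equal $1$. Let $\eta\to0$ along a sequence on which $t$, $u$ and $s$ converge. Both properties pass to the limit, and the limit satisfies (10).

Finally, use Lemma 1 to obtain $\tau_j^\pm$ from $\pm u_j$, with all ties broken to $+1$. Away from ties, (c) is an equality. At a tie outside $Z_j$ it reads $1\ge\pm s_{\mu j}$, and on $Z_j$ it reads $1\ge1$. ∎

**3) *Rounding:*** For $R=1$, the reserved ties give each pattern a surplus of order $d/\rho$. Rounding fewer than $2\rho$ neurons adds noise of order $\sqrt\rho$. The surplus wins when $\rho\lesssim d^{2/3}$, which is the scale found in Section 2.

> **Theorem 2.** (Capacity with a tolerated fraction of errors) *For every $R$, $\mathcal E_R(m)\le76\lambda$. For $R=1$ and $\lambda\le\frac13$, also $\mathcal E_1(m)\le\exp(-1/(144\lambda^3))$. Consequently, for fixed $\varepsilon\in(0,\frac12)$ and uniformly in $d$, $\delta$ and $R$,*
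> $$C_{R,\varepsilon}=\Theta_\varepsilon\Big(n\min\{1,(R^2/d)^{1/3}\}\Big).$$

*Proof.* We may assume $\lambda\le\frac13$. We may also assume $R\le\sqrt d$, since a larger $R$ leaves $\lambda$ unchanged and only enlarges the class of networks. Then $\rho=\lambda\Lambda\le d/3$. Apply Lemma 2 with $A=[d]$ and $P=[m]$. It gives $|J|<m/k\le2\rho$, and (9) gives $b\ge d/(6\rho)$.

If $Rt_j\ge1$, set $a_j=Rt_j$ and $\epsilon_j=+1$. Otherwise set $a_j=1$, and let $\epsilon_j$ be an independent random sign with mean $Rt_j$. Let neuron $j$ output $\tau_j^{\epsilon_j}$. By (a) and (c),

$$
S_\mu\ \ge\sum_{j:\,\mu\in Z_j}a_j+D_\mu,\qquad D_\mu\triangleq\sum_{j\in J}(a_j\epsilon_j-Rt_j)s_{\mu j}. \tag{11}
$$

The terms of $D_\mu$ are independent and centered, and each lies in an interval of length at most $2$. Hoeffding's lemma gives, for $\theta,\beta>0$,

$$
\mathbb Ee^{-\theta D_\mu}\le e^{\theta^2|J|/2},\qquad\mathbb P(D_\mu\le-\beta)\le e^{-\beta^2/(4\rho)}. \tag{12}
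$$

For $R=1$, the first sum in (11) is at least $b$. The expected fraction of errors is therefore at most $e^{-b^2/(4\rho)}$, and
$$\frac{b^2}{4\rho}\ge\frac{d^2}{144\rho^3}=\frac1{144\lambda^3}.$$

For general $R$, note that $\sum_{j\in J}|Z_j|=z|J|<m$. So at most $2m/b\le12\lambda m$ patterns belong to more than $b/2$ of the sets $Z_j$ with $j\in J$. Every other pattern belongs to at least $b/2$ sets $Z_j$ with $a_j=R$. By (11), (12) and $\rho^3\le\lambda^3R^2d^2$, it is an error with probability at most

$$
\exp\Big(-\frac{R^2b^2}{16\rho}\Big)\le\exp\Big(-\frac1{576\lambda^3}\Big)\le576\lambda^3\le64\lambda .
$$

In both cases some outcome has at most the expected number of errors. Thus $C_{R,\varepsilon}\ge\max\{\delta,\lfloor\varepsilon\delta\Lambda/76\rfloor\}$, and Theorem 1 supplies the matching upper bound. ∎

**4) *Removing the last errors:*** A union bound in (12) would introduce a factor depending on $\log m$, which is unbounded when $n\to\infty$ at fixed $d$. We instead hold back a few neurons to repair the errors, and control their side effects with an exponential potential, as in [16].

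For small $\delta$ we use Spencer's theorem [17] in the form that follows from [10]:

* **(C)** If $1\le q\le m$, $s_1,\dots,s_q\in[-1,1]^m$ and $t\in[-1,1]^q$, then there are signs $\epsilon_j$ with $\big\|\sum_j(\epsilon_j-t_j)s_j\big\|_\infty\le K\sqrt{q\ln(em/q)}$.

> **Theorem 3.** (Worst-case TCM capacity lower bound) *The TCM memorizes every labeled data set of size $m$ in general position if*
> $$\textit{(i)}\quad m\le\frac{n}{15\,(d\ln d)^{1/3}}\qquad\text{or}\qquad\textit{(ii)}\quad m\le\frac{c\,n}{(d\ln\delta)^{1/3}} .$$
> *Together with Theorem 1, this proves (3).*

*Proof.* We treat the two conditions separately.

***(i) Repair by spare neurons.*** The hypothesis reads $d^2\ge15^3\rho^3\ln d$, and in particular $\rho\le d/15$. Put $q=\lfloor2\rho\rfloor$. Set aside $2q$ spare neurons, and let $A$ consist of the other $N\ge d-4\rho$. By (9),

$$
b-1>\frac{d-10\rho}{3\rho}\ge\frac d{9\rho},\qquad\text{so}\qquad(b-1)^2>\frac{15^3}{81}\,\rho\ln d>6q\ln\rho. \tag{13}
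$$

Apply Lemma 2 to $A$ with $P=[m]$, so that $|J|\le q$, and round as in Theorem 2 with $R=1$. Let $S_\mu$ now denote the integer vote of the neurons chosen so far. Define

$$
\Phi=\sum_{\mu=1}^me^{-\theta S_\mu},\qquad\theta=\frac{b-1}{3q}.
$$

By (11) and (12), some outcome of the rounding has $\Phi\le m\,e^{-\theta b+\theta^2q/2}$. Fix such an outcome. Since $|D_\mu|\le2q$, it also has $S_\mu\ge b-2q\ge1-2q$ for every $\mu$.

We add the spare neurons one at a time, in such a way that each multiplies $\Phi$ by at most $e^{\theta^2/2}$. Suppose this has held so far, and let $j$ be the next spare neuron. By (13), the set $B=\{\mu:S_\mu\le1\}$ satisfies

$$
|B|\le e^\theta\Phi\le m\exp\Big(-\theta(b-1)+\frac{3q\theta^2}2\Big)=m\exp\Big(-\frac{(b-1)^2}{6q}\Big)<\frac m\rho=\delta .
$$

Hence some $u\neq0$ is orthogonal to all $x_{\mu j}$ with $\mu\in B$. Let $\tau^\pm\in\mathcal T_j$ come from $\pm u$, with all ties broken to $+1$. Both vectors equal $+1$ on $B$, and they are never both $-1$ at the same pattern. Thus

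$$
\tfrac12\big(e^{-\theta\tau_\mu^+}+e^{-\theta\tau_\mu^-}\big)\le\cosh\theta\le e^{\theta^2/2}\qquad\text{for all }\mu.
$$

One of the two vectors therefore multiplies $\Phi$ by at most $e^{\theta^2/2}$, and we choose it.

At each step, every vote that is at most $1$ rises by $1$, and every other vote stays at least $1$. After $2q$ steps all votes are at least $1$.

***(ii) Rounding by Spencer's theorem.*** The hypothesis reads $\rho^3\ln\delta\le c^3d^2$. For small $c$ it implies $\rho\le d/3$. With $A=[d]$ we then have $b\ge d/(6\rho)$.

Apply Lemma 2 with $P=[m]$, so that $|J|<2\rho\le m$. Take $\epsilon_j=+1$ outside $J$, and choose the signs on $J$ by (C). The function $q\mapsto q\ln(em/q)$ increases on $(0,m]$, so (11) with $R=1$ gives

$$
S_\mu\ge\frac d{6\rho}-K\sqrt{2\rho\ln(e\delta/2)}\qquad\text{for all }\mu .
$$

This is positive when $c$ is small enough. ∎

With unrestricted output weights, the numbers $t_j$ can serve as weights and no rounding is needed. Only the neurons with $t_j=0$ require further work.

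> **Theorem 4.** (A Baum-type theorem for trees) *With unrestricted output weights,*
> $$d\lfloor\delta/2\rfloor\ \le\ C_\infty\ \le\ d(\delta-1)+1 .$$

*Proof.* For the lower bound, let $m=dz$ and let $Z_1,\dots,Z_d$ partition $[m]$. Write $Z_A=\bigcup_{j\in A}Z_j$. We show by induction on $|A|$ that there are $a_j>0$ and $\tau_j\in\mathcal T_j$ with $\sum_{j\in A}a_j\tau_{\mu j}>0$ for all $\mu\in Z_A$. For $A=\emptyset$ there is nothing to prove.

For nonempty $A$, apply Lemma 2 with $P=Z_A$. Since $|J|<|A|z/k\le|A|$, the set $A'=\{j\in A:t_j>0\}$ is nonempty. By (a) and (c),

$$
\sum_{j\in A'}t_j\tau^+_{\mu j}\ \ge\ \sum_{j\in A'}t_j\mathbf 1\{\mu\in Z_j\}\qquad\text{for all }\mu\in Z_A.
$$

This vote is positive on $Z_{A'}$ and nonnegative on $Z_{A\setminus A'}$. Add to it a sufficiently small positive multiple of the vote that the induction hypothesis provides for $A\setminus A'$. The result is positive on all of $Z_A$. Taking $A=[d]$ and rescaling so that all $a_j\ge1$ proves the lower bound.

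The upper bound is the usual count of sign changes. Use (4) with all $\sigma_{ij}=1$ and alternating labels. Between any two consecutive patterns some neuron must change its output, so $m-1\le d(\delta-1)$. ∎

## 4 Conclusion

We determined how the capacity of a TCM scales when memorization is required on all data in general position. It is $n\,d^{-1/3+o(1)}$, so the benefit of additional neurons suggested by the Gaussian analysis of [18, 19] does not extend to all such data. Far below $n/d^{1/3}$ patterns, every data set can be fitted almost perfectly. Far above it, there is an open set of data on which no network does appreciably better than guessing. The cause is that every neuron must vote with the same strength on every pattern. Output weights with a range of order $\sqrt d$ remove the loss, up to any fixed fraction of errors.

Three questions remain open.

* For error-free memorization with both $d$ and $\delta$ unbounded, we have not closed the factor $(\ln\min\{d,\delta\})^{1/3}$ in (3). We expect the upper bound to be the correct order.
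* The proof of Lemma 2 is topological and gives no efficient training algorithm.
* Trainable hidden thresholds would let a neuron be made constant. Our lower bounds still hold in that larger model, but the proof of Theorem 1 does not apply to it.
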